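# Learning Closed-Loop Runtime Monitors at the Contextual Bandit Rate

Claude

*Autonomous unpublished manuscript*

***Abstract***—A contextual runtime monitor decides, at every step, which of several black-box controllers drives a system. Contextual bandits give guarantees for one such decision, but not for the closed loop in which the monitor keeps switching. We prove that the closed-loop problem can be solved at the bandit rate. Suppose that the closed-loop risk of every score-minimizing monitor is linear in $d$ features of the context and the controller. The plant is time-invariant but otherwise arbitrary, and its state may be hidden. Over $T$ runs of $H$ steps, without resets, our learner has regret $O(d^{7/2}\sqrt T\log^{3/2}(dHT))$ against the optimal switching strategy. To our knowledge, this is the first horizon-free bound for reinforcement learning under linear $q^\pi$-realizability. Earlier bounds under that hypothesis are polynomial in $H$, even with a simulator, and earlier horizon-free bounds require a model of the transitions. We also obtain a worst-context guarantee and cover logistic risk models. The results are statistical: the learner is not computationally efficient.

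***Index Terms***—Runtime assurance, contextual bandits, horizon-free reinforcement learning

## I. INTRODUCTION

An autonomous system may carry several learned controllers, each reliable in part of its operating domain. Luque-Cerpa et al. [1] manage such an ensemble with a contextual monitor, which hands control to the controller of lowest predicted risk. They learn a logistic risk model from $T$ simulations, with error $O(\log T/\sqrt T)$. This guarantee has two attractions: it needs no model of the dynamics, and it does not depend on the length of a run.

Each of their training simulations, however, keeps one controller throughout, while the deployed monitor chooses again at every step. Consider a car with two controllers, each of which keeps the lane with probability $0.99$ when used alone. Suppose that a handover causes a lane departure with probability $0.05$. If changing road features trigger a hundred handovers, the monitored car fails with probability above $0.99$. No single-controller simulation reveals this.

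In this paper, we show that both attractions survive in closed loop. We place the risk model on the monitored system, rather than on the controllers in isolation. We then learn the optimal switching strategy from a number of runs that depends only polylogarithmically on their length $H$.

The difficulty is that an error of order $1/H$ per step can decide the outcome of a run. Horizon-free methods reach this precision by pooling all steps in a regression of next-step values on current features. The regression must then be well specified for every parameter vector the learner tries, which is an assumption on the dynamics. A risk model makes it well specified only on an unknown subspace.

Our starting point is that the failure of linearity is *invariant under translation* by the true parameter vectors. The learner tests every candidate vector for this invariance. If a monitor underperforms on familiar features, its parameters cannot be small linear combinations of the surviving candidates, so the volume spanned by the candidates halves. The tests could have noise that grows with $H$. We avoid this by using only nonnegative combinations of candidates that nearly agree with the decisions already taken.

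Section II reviews earlier work and Section III states the problem. Section IV gives the learner and the main theorem, and Section V derives three consequences. All proofs are in the Appendix.

## II. RELATED WORK

### A. Safety Monitoring and Control Ensembles

Simplex architectures [2] and shields [3] override an untrusted controller when safety is at risk. Miller et al. [4] formulate optimal switching as a reinforcement learning problem. Generalized policy improvement [5] and max-following [6] combine policies using their individual values. The last two approaches pay factors of the horizon and do not compete with the optimal switching strategy.

### B. Linear Models of Policy Values

Linear $q^\pi$-realizability asks that every policy have a linear action-value function. Polynomial bounds are known with a simulator [7], [8], and without one [9], [10]. Ke et al. [11] give a computationally efficient method for deterministic dynamics. All these bounds are polynomial in the horizon. For example, the discounted planner of [8] uses the equivalent of $\tilde O(d^2H^3/\epsilon^2)$ runs in our normalization, and its authors leave the dependence on $H$ unresolved. Linearity of the optimal value alone permits exponential lower bounds [12].

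### C. Horizon-Free Learning

Jiang and Agarwal [13] asked whether long horizons make learning harder when the total reward is bounded. Horizon-free bounds are known for time-invariant tabular problems [14]–[16], linear mixture models [17], and shortest-path problems with linear transitions [18]. The closest result is the $\tilde O(d^{5.5}\sqrt T+d^{6.5})$ regret of Zhang et al. [19] for linear Markov decision processes (MDPs). We drop their assumption of linear transitions and also lower the exponent of $d$.

Several of our ingredients are known. Optimism over whole parameter sequences is from [20]. The idea that a detected nonlinearity should shrink the parameter set is from [9]. Inverse-uncertainty weights appear in [17], [21], and total-variance arguments in [15]. Golowich and Moitra [22] relate greedy policies to derivatives of value functions, in the direction converse to our Lemma 1. Our contribution is the translation test and its horizon-free analysis.

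## III. PROBLEM FORMULATION

**Notation.** We write $\|v\|_A=(v^\top Av)^{1/2}$ and $e_i$ for the $i$th unit vector. The symbol $O(\cdot)$ hides only absolute constants.

### A. Monitor-Guided Systems

A system has a measurable set $S$ of hidden states, a finite set $C$ of controllers, and a map $\xi$ from $S$ onto a finite set $X$ of contexts. Applying $c$ in state $s$ produces a loss $\ell\ge0$ and a next state $s'$, whose joint law depends only on $(s,c)$. A *run* has $H$ steps. From every state and under any choice of controllers, its total loss is at most $1$.

For a safety specification, the first violation has loss $1$ and leads to an absorbing state. The expected total loss, or *risk*, is then the violation probability. The loss may also charge for the use of a fail-safe.

We are given features $\phi:X\times C\to\mathbb R^d$. For $\theta\in\mathbb R^d$, define the value and the gap

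$$V_\theta(x)=\min_c\theta^\top\phi(x,c),\qquad g_\theta(x,c)=\theta^\top\phi(x,c)-V_\theta(x).$$

Let $\pi_\theta(x)$ be the minimizing controller, with ties broken in a fixed order. For $\phi(x,c)=e_c\otimes x$, these are the selection rules of [1]. A *plan* $(\theta_h,\dots,\theta_1)$ is the monitor that uses $\pi_{\theta_j}$ when $j$ steps remain.

Call a function on $S\times C$ *linear* if it equals $w^\top\phi(\xi(s),c)$ for some $w$.

**Assumption 1.** For every $1\le h\le H$ and every plan of length $h-1$, the $h$-step risk of applying $c$ in $s$ and then following the plan is linear.

This is finite-horizon linear $q^\pi$-realizability for a time-invariant system, required only of plans and not of all policies. Every linear MDP satisfies it.

We may assume that the features span $\mathbb R^d$. Choose $d$ *anchors* $(x^i,c^i)$ whose features have the largest absolute determinant [23]. By Cramer's rule, after a change of basis,

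$$\phi(x^i,c^i)=e_i,\qquad \|\phi(x,c)\|_\infty\le1 .$$

The coefficients of a linear function are then its values at the anchors. Put

$$\Theta_0=\{\theta:|\theta^\top\phi(x,c)|\le1\text{ for all }x,c\}\subseteq[-1,1]^d .$$

### B. Problem Statement

Let $L(\pi,s)$ be the risk of monitor $\pi$ from state $s$. Let $L^*(s)$ be the least risk of any switching strategy, including those that see the hidden states and the whole past.

Run $k$ starts in an arbitrary state $s^k$, which may depend on earlier runs. The learner sees its context, chooses a monitor $\pi^k$, and observes the contexts and losses of the run. We want to minimize

$$\mathrm{Reg}(T)=\sum_{k=1}^T\big(L(\pi^k,s^k)-L^*(s^k)\big).$$

**Remark 1.** A model of the single-controller risks is not enough. Take two controllers and a secret word in $\{0,1\}^{H-1}$. Step $H$ is a violation unless the first $H-1$ choices spell the word and the last choice differs from the one before it. Use the contexts "closed", "opened by 0", "opened by 1" and "over". From every state, the risk of keeping one controller for $H$ steps is determined by the context and the controller. Risk zero is attainable, but each run tests only one word, so learning takes $\Omega(2^H)$ runs.

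## IV. LEARNING CLOSED-LOOP MONITORS

Fix $\delta\in(0,1/2]$. For sufficiently large absolute constants $K_1\ge8$ and then $K_2\ge8$, set

$$N=HT,\quad R=2dN,\quad \iota=\log(R/\delta),$$
$$G=K_1T,\quad M=6dG,\quad \beta=K_2\sqrt{d^3\iota T}.$$

Number the steps of all runs consecutively by $t=1,\dots,N$. Step $t$ has context $x_t$, controller $c_t$, features $\phi_t$, loss $\ell_t$ and next context $x'_t$. The learner works in phases made of whole runs. In a phase, $\mathcal O$ is the set of steps of earlier phases and $\mathcal N$ is the set of new steps.

> **Algorithm 1: Closed-loop monitor learning**
>
> 1. Set $\Theta=\Theta_0$.
> 2. Begin a phase: fix the regression on $\mathcal O$ and set $\mathcal N=\emptyset$.
> 3. Observe the start context and select an optimistic feasible plan.
> 4. Run the plan and add its steps to $\mathcal N$. Stop after $T$ runs.
> 5. If $\sum_{t\in\mathcal N}r_t\le13d\beta$, go to Line 3.
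> 6. Remove from $\Theta$ every vector that fails the gap test.
> 7. If the phase is quiet, remove every vector that fails the translation test.
> 8. Go to Line 2.

**a) Fix the regression (Line 2).** Starting from $\Lambda_1=I$, let

$$\psi_t=\phi_t/\|\phi_t\|_{\Lambda_t^{-1}},\qquad \Lambda_{t+1}=\Lambda_t+\psi_t\phi_t^\top,$$

with $\psi_t=0$ if $\phi_t=0$. Write $\Lambda$ for the matrix at the start of the phase. For $u:X\to\mathbb R$, define

$$\mathrm{fit}(u)=\Lambda^{-1}\sum_{\tau\in\mathcal O}\psi_\tau u(x'_\tau),\qquad \mathrm{fit}(\ell)=\Lambda^{-1}\sum_{\tau\in\mathcal O}\psi_\tau\ell_\tau .$$

A phase is *quiet* if $\det\Lambda_t$ grows by a factor of at most $2$ during it.

**b) Select a plan (Line 3).** Put $\theta_0=0$. A plan $(\theta_H,\dots,\theta_1)$ is *feasible* if $\theta_H\in\Theta_0$ and, for $0\le h<H$,

$$\theta_h\in\Theta,\qquad \|\theta_{h+1}-\mathrm{fit}(\ell)-\mathrm{fit}(V_{\theta_h})\|_\Lambda\le2\beta. \tag{1}$$

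Given the start context $x$, select a feasible plan that minimizes $V_{\theta_H}(x)$ to within $1/T$. If there is none, use the zero plan.

**c) Evaluate the plan (Lines 4–5).** If $h$ steps remain at step $t$, write $\theta_t^+=\theta_h$ and $\theta_t^-=\theta_{h-1}$. The residual of the step is

$$r_t=\ell_t+V_{\theta_t^-}(x'_t)-(\theta_t^+)^\top\phi_t .$$

The residuals of a run telescope to its total loss minus the prediction $\theta_H^\top\phi_t$ at its first step.

**d) Update the candidates (Lines 6–7).** A vector $b$ passes the *gap test* if

$$\sum_{t\in\mathcal O\cup\mathcal N}g_b(x_t,c_t)\le G .$$

For the second test, define the *increment* and the *conflict*

$$u_{\vartheta,b}=V_{\vartheta+b}-V_\vartheta,\qquad \Gamma_{\vartheta,b}(x)=\min_c\big(g_\vartheta(x,c)+g_b(x,c)\big).$$

For $\vartheta\in\mathbb R^d$, $b\in\Theta_0$ and $\lambda\in[0,4]$, the definitions give

$$u_{\vartheta,\lambda b}=\lambda V_b+\Gamma_{\vartheta,\lambda b},\qquad |u_{\vartheta,\lambda b}|\le4,\qquad 0\le\Gamma_{\vartheta,\lambda b}\le8. \tag{2}$$

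A *probe* is an affine map $\mathbb R^d\to\mathbb R^d\times\mathbb R$ with coefficients in $[-R,R]$. Let $(\vartheta_t,\lambda_t)$ be its value at $\theta_t^-$, and put $u_t=u_{\vartheta_t,\lambda_tb}$ and $\Gamma_t=\Gamma_{\vartheta_t,\lambda_tb}$. The probe is *admissible for $b$* if $\sum_{t\in\mathcal N}\Gamma_t(x'_t)\le M$ and, for every $t\in\mathcal N$,

$$\lambda_t\in[0,4],\qquad \sum_{\tau\in\mathcal O}\Gamma_t(x'_\tau)\le M .$$

The out-of-sample error of a sequence of functions $u=(u_t)_{t\in\mathcal N}$ is

$$\mathcal E(u)=\sum_{t\in\mathcal N}\big(u_t(x'_t)-\mathrm{fit}(u_t)^\top\phi_t\big).$$

It is linear in $u$. The vector $b$ passes the *translation test* if $|\mathcal E(u)|\le3\beta$ for every probe admissible for $b$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)=O\big(d^{7/2}\,\iota^{3/2}\sqrt T\big),\qquad \iota=\log(2dHT/\delta).$$

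The bound does not otherwise depend on the numbers of states, contexts or controllers, or on how often the optimal strategy switches. The factor $\sqrt T$ is necessary already for $H=1$ [24].

**Remark 2.** All sets in the algorithm are semialgebraic in the data, so the selections can be made measurably, by quantifier elimination. We claim no polynomial running time. Executing a plan takes one matrix–vector product per step.

## V. CONSEQUENCES

We address three further research questions.

### A. RQ1: Can one monitor serve every context?

In [1], the learner chooses the start context, and regret is measured in the worst context. We obtain this form of guarantee for the closed loop.

**Theorem 2.** *Suppose Assumption 1 holds and the learner may choose the start context of each run. After $T$ runs it can output a single deterministic plan $\hat\pi$ such that, with probability at least $1-\delta$,*

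$$\sup_{s\in S}\big(L(\hat\pi,s)-L^*(s)\big)=O\big(d^{9/2}\iota^{3/2}/\sqrt T\big).$$

### B. RQ2: Are logistic models covered?

Let the loss indicate the first violation, give violated states a context of their own, and let $H\ge2$. Consider monitors that apply $c$, then follow a plan with probability $\mu\in[0,1]$, and otherwise divert to a fail-safe that never violates. Let $\sigma$ be the logistic function.

**Proposition 1.** *Suppose that, for every plan of length less than $H$ and every $\mu$, the violation probability of this monitor equals $\sigma(w^\top\phi(\xi(s),c))$ on all non-violated states, for some $w$. Then Assumption 1 holds for the features $\phi\phi^\top$, set to zero on violated states.*

With $n$ controllers and contexts in $\mathbb R^m$, Theorems 1 and 2 therefore apply with $d\le nm(m+1)/2$. Neither the norm of $w$ nor the curvature of $\sigma$ enters. The proof also shows that the exact logistic hypothesis is restrictive in closed loop: each risk function takes at most $(nm)^2$ values on non-violated states. This is why we use the linear hypothesis as the primary one.

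### C. RQ3: How does the bound compare with those for rewards?

Most horizon-free results concern nonnegative rewards of total at most $1$. In our notation, the losses are then nonpositive, with total at least $-1$.

**Theorem 3.** *In this setting, under Assumption 1, a variant of Algorithm 1 has regret $O(d^4\iota^{5/2}\sqrt T)$ with probability at least $1-\delta$.*

This improves on [19] even for linear MDPs. Moreover, Theorems 1 and 3 use Assumption 1 only through Lemma 1 below. That lemma is immediate under linear Bellman completeness, which says that $\mathbb E[\ell+V_\theta(\xi(s'))\mid s,c]$ is linear for every $\theta\in\mathbb R^d$. Both theorems therefore hold under that hypothesis too.

## VI. CONCLUSION

If the closed-loop risk follows a linear model, the optimal monitor can be learned at the contextual bandit rate in $T$. No model of the plant is needed, and the run length enters only through logarithms. We have not optimized the exponent of $d$, and we have assumed that the model is exact. Computationally efficient learning, approximate models, and the discounted setting in which only stationary policies are assumed linear remain to be treated.

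## REFERENCES

[1] A. Luque-Cerpa, M. Wang, E. Carlsson, S. A. Seshia, D. Dubhashi, and H. Torfah, "Learning contextual runtime monitors for safe AI-based autonomy," arXiv:2601.20666, 2026.

[2] L. Sha, "Using simplicity to control complexity," *IEEE Software*, 2001.

[3] M. Alshiekh et al., "Safe reinforcement learning via shielding," *AAAI*, 2018.

[4] K. Miller et al., "Searching for optimal runtime assurance via reachability and reinforcement learning," arXiv:2310.04288, 2023.

[5] A. Barreto et al., "Successor features for transfer in reinforcement learning," *NeurIPS*, 2017.

[6] M. Hussing, M. Kearns, A. Roth, S. Sengupta, and J. Sorrell, "Oracle-efficient reinforcement learning for max value ensembles," *NeurIPS*, 2024.

[7] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

[8] G. Weisz, A. György, T. Kozuno, and C. Szepesvári, "Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs," *NeurIPS*, 2022.

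[9] G. Weisz, A. György, and C. Szepesvári, "Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore," *NeurIPS*, 2023.

[10] Z. Mhammedi, "Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions," arXiv:2409.04840, 2024.

[11] Y. Ke, Z. Zhang, and R. Wang, "Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics," arXiv:2603.00716, 2026.

[12] G. Weisz, P. Amortila, and C. Szepesvári, "Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions," *ALT*, 2021.

[13] N. Jiang and A. Agarwal, "Open problem: The dependence of sample complexity lower bounds on planning horizon," *COLT*, 2018.

[14] R. Wang, S. S. Du, L. F. Yang, and S. M. Kakade, "Is long horizon RL more difficult than short horizon RL?" *NeurIPS*, 2020.

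[15] Z. Zhang, X. Ji, and S. S. Du, "Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon," *COLT*, 2021.

[16] R. Zhou, Z. Zhang, M. Fazel, and S. S. Du, "Asymptotically optimal regret for reinforcement learning without horizon dependence," arXiv:2607.19854, 2026.

[17] D. Zhou and Q. Gu, "Computationally efficient horizon-free reinforcement learning for linear mixture MDPs," *NeurIPS*, 2022.

[18] L. Chen, R. Jain, and H. Luo, "Improved no-regret algorithms for stochastic shortest path with linear MDP," *ICML*, 2022.

[19] Z. Zhang, J. D. Lee, Y. Chen, and S. S. Du, "Horizon-free regret for linear Markov decision processes," *ICLR*, 2024.

[20] A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill, "Learning near optimal policies with low inherent Bellman error," *ICML*, 2020.

[21] J. He, D. Zhou, T. Zhang, and Q. Gu, "Nearly optimal algorithms for linear contextual bandits with adversarial corruptions," *NeurIPS*, 2022.

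[22] N. Golowich and A. Moitra, "The role of inherent Bellman error in offline reinforcement learning with linear function approximation," *RLC*, 2024.

[23] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, 2008.

[24] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

## APPENDIX OUTLINE

- Appendix A proves translation invariance and the properties of the weights.
- Appendix B proves Theorem 1.
- Appendix C proves the results of Section V.

We assume $T\ge d\iota$ throughout, since otherwise the theorems are trivial.

## APPENDIX A: TRANSLATION INVARIANCE AND WEIGHTS

The optimal $h$-step risks satisfy $Q_0^*=0$ and

$$Q_{h+1}^*(s,c)=\mathbb E\big[\ell+\min_{c'}Q_h^*(s',c')\mid s,c\big].$$

In particular, $L^*(s)=\min_cQ_H^*(s,c)$.

**Lemma 1 (Translation invariance).** *For $0\le h\le H$, the function $Q_h^*$ is linear, with coefficient vector $\theta_h^*\in\Theta_0$. For $h<H$, $b=\theta_h^*$, $\vartheta\in\mathbb R^d$ and $\lambda\ge0$, the function $\mathbb E[u_{\vartheta,\lambda b}(\xi(s'))\mid s,c]$ is linear.*

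*Proof.* If $Q_1^*,\dots,Q_h^*$ are linear, the plan $(\theta_h^*,\dots,\theta_1^*)$ is optimal for $h$ steps. Assumption 1 then makes $Q_{h+1}^*$ linear. The first claim follows by induction, since $|Q_h^*|\le1$.

The second claim is trivial for $h=0$, so let $h\ge1$. The map $\mu\mapsto V_{\vartheta+\mu b}(x)$ is piecewise linear. Integrating its slope gives

$$u_{\vartheta,\lambda b}(x)=\int_0^\lambda b^\top\phi\big(x,\pi_{\vartheta+\mu b}(x)\big)\,d\mu .$$

Fix $\mu$, put $x=\xi(s')$, and take the expectation of the integrand given $(s,c)$. The result is the risk of applying $c$ and then the plan $(\vartheta+\mu b,\theta_{h-1}^*,\dots,\theta_1^*)$, minus $Q_1^*(s,c)$. Both terms are linear. Since $X$ and $C$ are finite, the integral is a finite linear combination of such differences. ∎

**Lemma 2 (Weights).**

1. *In every phase, $\|\psi_\tau\|_{\Lambda^{-1}}\le1$ for all $\tau\in\mathcal O$.*
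2. *We have $\|\psi_t\|_2\le R$ for all $t$, and $\det\Lambda_{N+1}\le R^{2d}$.*
3. *In a quiet phase, $\sum_{t\in\mathcal N}\|\phi_t\|_{\Lambda^{-1}}\le2$.*

*Proof.* The updates are symmetric and positive semidefinite, so $\Lambda\succeq\Lambda_\tau$. This gives part 1.

Let $\rho_t^2$ be the largest eigenvalue of $\Lambda_t$. Then $\|\psi_t\|_2\le\rho_t$, so $\rho_{t+1}^2\le\rho_t^2+\rho_t\sqrt d$. Hence $\rho_{N+1}\le1+N\sqrt d/2\le R$, which gives part 2.

Finally, $\det\Lambda_{t+1}=(1+\|\phi_t\|_{\Lambda_t^{-1}})\det\Lambda_t$. In a quiet phase this implies $\sum_{t\in\mathcal N}\|\phi_t\|_{\Lambda_t^{-1}}\le1$. Also $\Lambda_t\succeq\Lambda$ and $\det\Lambda_t\le2\det\Lambda$ imply $\Lambda_t\preceq2\Lambda$. Part 3 follows. ∎

## APPENDIX B: PROOF OF THEOREM 1

### A. Results needed to prove Theorem 1

The lemmas of this subsection hold however the start state, the feasible plan and the first controller of each run are chosen from the past.

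Let $\mathbb E_t$ and $\mathrm{Var}_t$ refer to the draw of $(\ell_t,x'_t)$, given the past, the current hidden state and $c_t$. We use the following martingale form of Bernstein's inequality. If $y_t$ is adapted, $|y_t-\mathbb E_ty_t|\le B$ and $0<\gamma\le1/B$, then for a fixed interval $J$, with probability at least $1-2e^{-z}$,

$$\Big|\sum_{t\in J}(y_t-\mathbb E_ty_t)\Big|\le\gamma\sum_{t\in J}\mathrm{Var}_t\,y_t+z/\gamma. \tag{3}$$

It follows from Markov's inequality and $e^y\le1+y+y^2$ for $y\le1$.

**Lemma 3 (Total variance).** *With probability at least $1-\delta/3$, for every $b=\theta_h^*$ with $h<H$, each of*

$$\sum_{t\le N}\mathbb E_t|\ell_t|,\qquad \sum_{t\le N}\mathrm{Var}_t\,V_b(x'_t),\qquad \sum_{t\le N}g_b(x_t,c_t)$$

*is at most $G$.*

*Proof.* We apply (3) at most $2H+1$ times, so $z=O(\iota)=O(T)$ suffices. Taking $y_t=|\ell_t|$ and $\gamma=1/2$ bounds the first sum by $2T+4z$.

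Put $v_t=V_b(x_t)$ and $v'_t=V_b(x'_t)$, both in $[0,1]$. Since losses are nonnegative, $Q_{h+1}^*\ge Q_h^*$. With $\varepsilon_t=\mathbb E_t\ell_t$, this says

$$\mathbb E_tv'_t-v_t\ge g_b(x_t,c_t)-\varepsilon_t. \tag{4}$$

In particular, $v_t^2-(\mathbb E_tv'_t)^2\le2\varepsilon_t$. Hence $W=\sum_t\mathrm{Var}_t\,v'_t$ satisfies

$$W\le\sum_t\big(\mathbb E_t(v'_t)^2-(v'_t)^2\big)+\sum_t\big((v'_t)^2-v_t^2\big)+2\sum_t\varepsilon_t .$$

The middle sum telescopes within each run and is at most $T$. Squaring is $2$-Lipschitz on $[0,1]$, so $\mathrm{Var}_t\,(v'_t)^2\le4\,\mathrm{Var}_t\,v'_t$. By (3) with $\gamma=1/8$, the first sum is at most $W/2+8z$. Thus $W=O(T+\sum_t\varepsilon_t)$.

Summing (4) and using (3) with $\gamma=1$ gives

$$\sum_tg_b(x_t,c_t)\le W+z+T+\sum_t\varepsilon_t .$$

Since $\sum_t\varepsilon_t=O(T)$, all three sums are $O(T)$. This fixes $K_1$. ∎

**Lemma 4 (Uniform concentration).** *With probability at least $1-2\delta/3$, the conclusion of Lemma 3 holds together with the following. Take any*

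- *vector $b=\theta_h^*$ with $h<H$, and interval $J$ of steps;*
- *weights $a_t\equiv1$, or $a_t=v^\top\psi_t$ with $\|v\|_2\le1$ and $|a_t|\le1$ on $J$;*
- *affine map with coefficients bounded by $(d+1)R$, defining $\lambda_t,u_t,\Gamma_t$ as a probe does, such that $\lambda_t\in[0,4]$ on $J$ and $\sum_{t\in J}\Gamma_t(x'_t)\le M$.*

*Then*

$$\Big|\sum_{t\in J}a_t\big(u_t(x'_t)-\mathbb E_tu_t(x'_t)\big)\Big|\le\frac\beta2,\qquad \Big|\sum_{t\in J}a_t(\ell_t-\mathbb E_t\ell_t)\Big|\le\frac\beta2 .$$

*Here $\mathbb E_t$ holds the function $u_t$ fixed.*

*Proof.* Clip $a_t$ to $[-1,1]$ and $\lambda_t$ to $[0,4]$. This changes nothing in the cases covered by the lemma.

The vector $v$ and the affine map have at most $5d^2$ real parameters. Perturb each by at most $\eta$. By Lemma 2, $a_t$ changes by at most $\sqrt dR\eta$. Since $\|\theta_t^-\|_\infty\le1$ and $|V_\theta-V_{\theta'}|\le\|\theta-\theta'\|_1$, the functions $u_t$ and $\Gamma_t$ change by $O(d^2\eta)$. Rounding to a grid of mesh $R^{-O(1)}$ therefore changes every sum in the statement by at most $1$. A union bound over grid points, $J$ and $h$ lets us use (3) with $z=O(d^2\iota)=O(dT)$.

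At a fixed grid point, $a_t$, $u_t$ and $\Gamma_t$ are predictable. By (2), $\mathrm{Var}_t\,\Gamma_t(x'_t)\le8\,\mathbb E_t\Gamma_t(x'_t)$. So (3) with $\gamma=1/16$ gives

$$\sum_{t\in J}\mathbb E_t\Gamma_t(x'_t)\le2\sum_{t\in J}\Gamma_t(x'_t)+32z .$$

Again by (2),

$$\mathrm{Var}_t\,u_t(x'_t)\le32\,\mathrm{Var}_t\,V_b(x'_t)+16\,\mathbb E_t\Gamma_t(x'_t).$$

Whenever $\sum_{t\in J}\Gamma_t(x'_t)\le M+1$, these bounds and Lemma 3 give total variance $O(dT)$. Apply (3) to $a_tu_t(x'_t)$ with $\gamma=\frac18\sqrt{d\iota/T}\le\frac18$. The resulting bound is $O(\sqrt{d^3\iota T})$. The same $\gamma$ works for $a_t\ell_t$, whose total variance is at most $G$. This fixes $K_2$. ∎

From now on, we work on the event of Lemma 4.

**Lemma 5 (Soundness).** *In every phase, $\|\mathrm{fit}(\ell)-\theta_1^*\|_\Lambda\le\beta$. The vectors $\theta_0^*,\dots,\theta_{H-1}^*$ and $e_1/N,\dots,e_d/N$ are never removed, and the plan $(\theta_H^*,\dots,\theta_1^*)$ is always feasible.*

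*Proof.* Let $b=\theta_h^*$ with $h<H$. Consider $u=u_{\vartheta,\lambda b}$, where

$$\|\vartheta\|_\infty\le(d+1)R,\qquad\lambda\in[0,4],\qquad\sum_{\tau\in\mathcal O}\Gamma_{\vartheta,\lambda b}(x'_\tau)\le M .$$

Let $w(u)$ be the coefficient vector from Lemma 1. By (2), $\|w(u)\|_2\le4\sqrt d$. Put $\eta_\tau=u(x'_\tau)-w(u)^\top\phi_\tau$. Since $\Lambda=I+\sum_{\tau\in\mathcal O}\psi_\tau\phi_\tau^\top$,

$$\mathrm{fit}(u)-w(u)=\Lambda^{-1}\Big(\sum_{\tau\in\mathcal O}\psi_\tau\eta_\tau-w(u)\Big).$$

If $\|v\|_\Lambda\le1$, then $\|v\|_2\le1$, and $|v^\top\psi_\tau|\le1$ by Lemma 2. Lemma 4, applied to a constant affine map, therefore gives

$$\|\mathrm{fit}(u)-w(u)\|_\Lambda\le\sup_{\|v\|_\Lambda\le1}\sum_{\tau\in\mathcal O}v^\top\psi_\tau\eta_\tau+4\sqrt d\le\beta. \tag{5}$$

The same argument gives the claim about $\mathrm{fit}(\ell)$. Taking $\vartheta=0$ and $\lambda=1$ gives zero conflict, $u=V_b$ and $w(u)=\theta_{h+1}^*-\theta_1^*$. So the optimal plan satisfies the inequalities in (1).

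The vector $b$ passes the gap test by Lemma 3. In a quiet phase, every $u_t$ from an admissible probe satisfies (5). Lemmas 4 and 2 then give

$$|\mathcal E(u)|\le\frac\beta2+\beta\sum_{t\in\mathcal N}\|\phi_t\|_{\Lambda^{-1}}\le3\beta .$$

So $b$ passes the translation test.

Finally, let $b=e_i/N$. Its total gap is at most $2$. Admissible probes give $|u_t|\le4/N$, and hence $\|\mathrm{fit}(u_t)\|_\Lambda\le4$ by Lemma 2. In a quiet phase, $|\mathcal E(u)|\le4+8\le3\beta$. ∎

Define

$$\mathrm{vol}(\Theta)=\sup\{|\det(b_1,\dots,b_d)|:b_1,\dots,b_d\in\Theta\}.$$

By Lemma 5 and Hadamard's inequality, it always lies in $[N^{-d},d^{d/2}]$.

**Lemma 6 (Progress).** *If a quiet phase reaches Line 6, and Lines 6–7 replace $\Theta$ by $\Theta'$, then $\mathrm{vol}(\Theta')\le\frac12\mathrm{vol}(\Theta)$.*

*Proof.* Suppose not. Choose $b_1,\dots,b_d\in\Theta'$ with absolute determinant greater than $\frac12\mathrm{vol}(\Theta)$. Write $\theta=\sum_i\alpha_i(\theta)b_i$. By Cramer's rule, $|\alpha_i(\theta)|\le2$ for all $\theta\in\Theta$. Taking $\theta=e_j/N$ shows that the coefficients of the linear form $\alpha_i$ are at most $2N$ in absolute value.

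*Two paths.* We have

$$\sum_i(\alpha_i(\theta)+2)\,b_i=\theta+2\sum_ib_i .$$

This point can be reached both from $0$ and from $\theta$ by adding nonnegative multiples of the $b_i$. For each $i$, define the corresponding maps

$$A_i:\ \theta\mapsto\Big(\sum_{j<i}(\alpha_j(\theta)+2)b_j,\ \ \alpha_i(\theta)+2\Big),\qquad B_i:\ \theta\mapsto\Big(\theta+2\sum_{j<i}b_j,\ \ 2\Big).$$

Their coefficients are at most $2dN=R$ in absolute value, so they are probes. Let $u^{A_i}$ and $u^{B_i}$ be their increments for the vector $b_i$. Telescoping along both paths gives, for every $t\in\mathcal N$,

$$V_{\theta_t^-}=\sum_iu_t^{A_i}-\sum_iu_t^{B_i}. \tag{6}$$

*Admissibility.* Since $\theta_t^-\in\Theta$, each probe has $\lambda_t\in[0,4]$. The gap $g_\theta$ is nonnegative, subadditive and positively homogeneous in $\theta$. So each probe satisfies, for all $x$ and $c$,

$$\Gamma_t(x)\le g_{\theta_t^-}(x,c)+4\sum_jg_{b_j}(x,c). \tag{7}$$

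If step $\tau$ is not the last of its run, then $x'_\tau=x_{\tau+1}$, and we use (7) with $c=c_{\tau+1}$. Last steps contribute at most $8T$ in total, by (2).

Each $b_j$ has just passed the gap test. The vector $\theta_t^-$ has total gap at most $G$ on $\mathcal O$, because it survived the previous phase, if there was one. Hence, for every $t\in\mathcal N$,

$$\sum_{\tau\in\mathcal O}\Gamma_t(x'_\tau)\le8T+G+4dG\le M .$$

Within a new run, the learner chose $c_{t+1}$ using $\theta_t^-$, so $g_{\theta_t^-}(x_{t+1},c_{t+1})=0$. Therefore

$$\sum_{t\in\mathcal N}\Gamma_t(x'_t)\le8T+4dG\le M .$$

Thus $A_i$ and $B_i$ are admissible for $b_i$.

*Contradiction.* Each $b_i$ passed the translation test, so (6) gives $|\mathcal E((V_{\theta_t^-})_t)|\le6d\beta$. Lemmas 2, 4 and 5 give

$$\sum_{t\in\mathcal N}\big(\ell_t-\mathrm{fit}(\ell)^\top\phi_t\big)\le3\beta .$$

Feasibility and Lemma 2 give

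$$\sum_{t\in\mathcal N}\big(\mathrm{fit}(\ell)+\mathrm{fit}(V_{\theta_t^-})-\theta_t^+\big)^\top\phi_t\le4\beta .$$

Adding the three bounds yields $\sum_{t\in\mathcal N}r_t\le(6d+7)\beta\le13d\beta$. The phase would then not have reached Line 6. ∎

### B. Proof of Theorem 1

By Lemma 2, at most $2d\log_2R$ phases are not quiet. By Lemma 6 and the range of the volume, at most $d\log_2R$ quiet phases reach Line 6. The number of phases is therefore at most

$$P=3d\log_2R+1=O(d\iota).$$

The residuals of one run sum to at most $2$, so those of one phase sum to at most $13d\beta+2$.

Let $Y_k$ be the total loss of run $k$. The optimal plan is feasible by Lemma 5, so the selected plan predicts at most $L^*(s^k)+1/T$. Consequently,

$$\sum_{k=1}^T\big(Y_k-L^*(s^k)\big)\le1+\sum_{t\le N}r_t\le1+P(13d\beta+2)=O\big(d^{7/2}\iota^{3/2}\sqrt T\big).$$

By Azuma's inequality, $\sum_k(L(\pi^k,s^k)-Y_k)\le O(\sqrt{\iota T})$ with probability at least $1-\delta/3$. Adding the two bounds proves the theorem. ∎

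## APPENDIX C: PROOFS FOR SECTION V

### A. Proof of Theorem 2

Modify Line 3 as follows. Use one feasible plan throughout each phase, chosen to minimize the coordinate sum $\mathbf 1^\top\theta_H$ to within $1/T$. In run $k$, draw $i_k$ uniformly from $\{1,\dots,d\}$, start in context $x^{i_k}$, apply $c^{i_k}$, and then follow $(\theta_{H-1},\dots,\theta_1)$. Lemmas 3–6 still apply, so there are at most $P$ phases.

Take the longest phase, which has $m\ge T/P$ runs. Let $w$ be the coefficient vector that Assumption 1 assigns to its plan $(\theta_{H-1},\dots,\theta_1)$. Coordinates are risks at the anchors, so $w\ge\theta_H^*$ coordinatewise. The residual sum of a run in this phase has conditional mean

$$\frac1d\mathbf 1^\top(w-\theta_H)\ge\frac1d\Big(\|w-\theta_H^*\|_1-\frac1T\Big).$$

Put $\hat w=\frac dm\sum_kY_ke_{i_k}$, summing over the phase. Each vector $dY_ke_{i_k}$ has conditional mean $w$.

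Apply Azuma's inequality to the centered residual sums and to each centered coordinate of $dY_ke_{i_k}$, with a union bound over all intervals of runs. Except with probability $\delta/3$,

$$\|w-\theta_H^*\|_1\le\frac1T+\frac dm\big(13d\beta+2+O(\sqrt{\iota T})\big),\qquad \|\hat w-w\|_1=O\Big(\frac{d^2\sqrt{\iota T}}m\Big).$$

Output $\hat\pi=(\hat w,\theta_{H-1},\dots,\theta_1)$. For any state $s$ with context $x$,

$$L(\hat\pi,s)=w^\top\phi(x,\pi_{\hat w}(x))\le V_w(x)+2\|\hat w-w\|_1 .$$

Also $V_w(x)\le L^*(s)+\|w-\theta_H^*\|_1$. Substituting $1/m\le P/T$ completes the proof. ∎

### B. Proof of Proposition 1

Fix a plan of length at least $1$. For a pair $z=(s,c)$ with $s$ non-violated, let $p(z)$ and $q(z)$ be the violation probabilities for $\mu=0$ and $\mu=1$. Both are logistic, so both lie in $(0,1)$. Moreover $q>p$, since the first step is survived with positive probability and the second then violates with positive probability.

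By hypothesis,

$$F_\mu(z)=\sigma^{-1}\big(p(z)+\mu(q(z)-p(z))\big)$$

is linear in $\phi(z)$ for every $\mu\in[0,1]$. Choose pairs $z_1,\dots,z_r$ whose features form a basis for the span of all the $\phi(z)$. Write $\phi(z)=\sum_ia_i(z)\phi(z_i)$, so that $a_i(z)$ is linear in $\phi(z)$. Then $F_\mu(z)=\sum_ia_i(z)F_\mu(z_i)$.

Differentiate this identity in $\mu$, using

$$\partial_\mu F_\mu=\frac1{\mu-\alpha}-\frac1{\mu-\omega},\qquad \alpha=\frac{-p}{q-p}<0,\qquad \omega=\frac{1-p}{q-p}>1 .$$

The result is an identity of rational functions of $\mu$. Compare its negative and positive poles separately. Uniqueness of partial fractions gives two identities between combinations of point masses:

$$\delta_{\alpha(z)}=\sum_ia_i(z)\delta_{\alpha(z_i)},\qquad \delta_{\omega(z)}=\sum_ja_j(z)\delta_{\omega(z_j)} .$$

Taking their product, every function $\Psi$ on $(-\infty,0)\times(1,\infty)$ satisfies

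$$\Psi(\alpha(z),\omega(z))=\sum_{i,j}a_i(z)a_j(z)\,\Psi(\alpha(z_i),\omega(z_j)).$$

The right side is a quadratic form in $\phi(z)$. Apply this to $p=-\alpha/(\omega-\alpha)$ and $q=(1-\alpha)/(\omega-\alpha)$. Since $p$ is the risk of the empty plan, all plans are covered. On violated states, both the risk and the new features vanish. The identities also show that $(\alpha,\omega)$ takes at most $r^2$ values. ∎

### C. Proof of Theorem 3

Lemma 1 does not use the sign of the losses. Now $Q_h^*$ is nonincreasing in $h$, and so is each coordinate of $\theta_h^*$. Therefore

$$\sum_{h=1}^H\|Q_h^*-Q_{h-1}^*\|_\infty\le\sum_{h=1}^H\|\theta_h^*-\theta_{h-1}^*\|_1=\|\theta_H^*\|_1\le d .$$

The terms on the left are nonincreasing, because the Bellman operator is nonexpansive. Hence

$$\|Q_h^*-Q_{h-1}^*\|_\infty\le d/h. \tag{8}$$

Assign a step to block $j$ if its number $h$ of remaining steps lies in $[2^j,2^{j+1})$. Each block keeps its own data, matrix, candidate set and phases, using only its own steps. Replace $T$ by $dT$ in the definitions of $G$ and $\beta$, and keep $M=6dG$.

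A plan is now feasible if $\theta_H\in\Theta_0$ and each pair $(\theta_h,\theta_{h-1})$ satisfies (1) in the block of $h$. After each run, every block performs Lines 5–7 on its own data and begins a new phase if its threshold was exceeded. A run gives each block one segment of consecutive steps, whose residuals telescope to at most $3$.

The lemmas of Appendix B apply to each block, with segments in place of runs. They used nonnegativity of the losses only for (4) and the range of $v_t$. For $b=\theta_{h-1}^*$ with $h$ in block $j$, put $v_t=1+V_b(x_t)$ and $v'_t=1+V_b(x'_t)$, both in $[0,1]$. Since $\ell_t\le0$, inequality (8) gives (4) with $\varepsilon_t=d/2^j$. A segment has at most $2^j$ steps, so $\sum_t\varepsilon_t\le dT$. Lemmas 3–6 thus hold in each block with the enlarged thresholds.

Each block has total residual $O(d^4\iota^{3/2}\sqrt T)$, and there are at most $1+\log_2H=O(\iota)$ blocks. A union bound over the blocks changes only absolute constants. The optimal plan remains feasible, so optimism and Azuma's inequality finish the proof as for Theorem 1. ∎
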